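# The Efficiency of Logistic Regression for Log-Concave Populations

Claude

*Autonomous unpublished manuscript*

Efron computed the asymptotic efficiency of logistic regression for two normal populations and asked what it is under other models. This article treats all pairs of log-concave populations with linear log odds. If their exponential family is known, the efficiency relative to full maximum likelihood is within absolute constant factors of the overlap $A$ of the populations, in all but $2\log(1/A)$ directions, whatever the dimension. Bounds of sharp order are found for the exceptional directions. If a quadratic term must also be estimated, as in the normal case, and both misclassification probabilities stay away from zero, Efron's formula is a lower bound in the limit of high dimension. It is the exact limit under a condition met by populations with independent coordinates or bounded curvature. These conclusions fail without log-concavity.

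## 1. INTRODUCTION AND SUMMARY

Let a label $y$ equal 1 or 0 with probabilities $\pi_1,\pi_0>0$, and given $y=i$, let $x\in\mathbb R^p$ have density

$$f_i(x)=g(\theta_i,H)\,h(x)\exp(\theta_i'x-x'Hx/2).\tag{1.1}$$

Here $h$ is known, $g$ is a normalizing constant, and $\pi_1$ and $\theta_1\ne\theta_0$ are unknown. In *Model I* the symmetric matrix $H$ is known. In *Model II* it is unknown, and the true parameters are interior to the natural parameter space. In both, the posterior log odds is linear,

$$\lambda(x)=\log\frac{\pi_1f_1(x)}{\pi_0f_0(x)}=\beta_0+\beta'x .\tag{1.2}$$

From $n$ independent pairs $(y,x)$ we can estimate $\lambda$ by full maximum likelihood or by logistic regression.

Model II with $h\equiv1$ is the normal model, in which full maximum likelihood is normal discrimination. Efron [5] found the asymptotic relative efficiency of logistic regression there. Write $\mu_i,\Sigma_i$ for the mean and covariance of $f_i$, and put $\delta=\mu_1-\mu_0$ and $\Sigma=\pi_1\Sigma_1+\pi_0\Sigma_0$. His formula can be written

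$$\mathrm{ARE}=(1+\pi_1\pi_0\Delta^2)A,\qquad A\equiv\int\frac{f_1f_0}{\pi_1f_1+\pi_0f_0},\qquad\Delta^2\equiv\delta'\Sigma^{-1}\delta .\tag{1.3}$$

We take (1.3) as the definition of ARE for any two populations, and call $A$ their overlap. The product $\pi_1\pi_0A$ lies between half the Bayes error rate and that rate itself.

Efron left open the efficiency under nonnormal models. With no restriction on $h$ it can be anywhere between 0 and 1, even for given $A$ and $\Delta$ (Section 6). Apart from that example, *we assume throughout that $f_0$, and hence $f_1$, is log-concave.* This allows skewness, dependence, and truncation to any convex set.

The first result holds for every dimension and separation. Let $e_1\le\cdots\le e_p$ be the canonical efficiencies of logistic regression, the stationary values of its efficiency for estimating a linear function of $\beta$. In Model I,

$$e_k\ge cA^{1+2/k},\qquad e_{p+1-k}\le CA\Big(1+\frac{\log(1/A)}k\Big)^2,\tag{1.4}$$

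with absolute constants $c,C>0$. Examples attain the first bound for every $k\le p$, and the second for every $k<p$, up to absolute factors. Thus the efficiency in the worst direction can have the order of the cube of the overlap, but no smaller order.

The second result concerns large $p$, the limit in $n$ being taken first. Suppose that, for a fixed $\varepsilon>0$,

$$\operatorname{prob}\{\lambda(x)\le0\mid y=1\}\ge\varepsilon,\qquad\operatorname{prob}\{\lambda(x)>0\mid y=0\}\ge\varepsilon .\tag{1.5}$$

Then in Model II the efficiency in terms of error rate satisfies

$$\mathrm{Eff}\ge\mathrm{ARE}-O\big((\log p/p)^{1/2}\big)\tag{1.6}$$

uniformly over log-concave populations. Under a nondegeneracy condition on quadratic forms, $\mathrm{Eff}-\mathrm{ARE}\to0$. I do not know whether that condition can be dropped. In Model I, $\mathrm{Eff}-A\to0$ without it. Section 5 compares logistic regression with normal discrimination itself when the populations are not normal.

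The closest earlier work is that of O'Neill [13], who found the limiting error rate distribution for general populations and evaluated the efficiency in particular nonnormal cases. Lee and Wang [10] extended Efron's normal comparison to other losses, and Mai and Liao [12] compared losses with $p$ proportional to $n$. Those calculations do not give bounds uniform over log-concave families.

The proofs rest on two theorems of convex geometry: the solution of the slicing problem by Klartag and Lehec [9], and Klartag's Poincaré inequality [8]. That conditional moments given *most* projections look normal in high dimension is due to Hall and Li [7] and Leeb [11]. Here the projection $\lambda(x)$ is not ours to choose, and we use an argument of Eldan [6] which applies to every projection.

## 2. INFORMATION AND ERROR RATE

Let $f=\pi_1f_1+\pi_0f_0$, $\pi_i(x)=\pi_if_i(x)/f(x)$, and $z=(1,x')'$. Expectations without subscript refer to the joint distribution of $(y,x)$. Define

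$$w\equiv\frac{f_1f_0}{Af},\qquad m_1\equiv\pi_0A,\qquad m_0\equiv\pi_1A,\qquad M\equiv\pi_1\pi_0A=E\,\pi_1(x)\pi_0(x).$$

The density $w$ is proportional to $f_1/(1+e^\lambda)$, so it is log-concave. It satisfies

$$m_iw\le f_i,\qquad i=1,0 .\tag{2.1}$$

Its covariance will be denoted $\Sigma_w$. Let $\Pi_d$ be orthogonal projection, in mean square, onto the polynomials in $x$ of degree at most $d$.

*Lemma 1:* The estimates of $(\beta_0,\beta)$ are asymptotically normal, with covariance $\bar J^{-1}/n$ for logistic regression, and $J_1^{-1}/n$, $J_2^{-1}/n$ for full maximum likelihood in Models I, II. Here

$$\bar J=E\,\pi_1(x)\pi_0(x)zz'=M\,E_wzz',\qquad J_d=\operatorname{Cov}\{yz-\Pi_d(yz)\}\ge\bar J .\tag{2.2}$$

Moreover,

$$J_1^{-1}=\{E\,yzz'\}^{-1}+\{E(1-y)zz'\}^{-1}.\tag{2.3}$$

*Proof:* The matrix $\bar J$ is the usual logistic information. The joint distribution of $(y,x)$ is an exponential family in which $(\beta_0,\beta)$ is the natural parameter for $yz$. The other sufficient statistics are the monomials in $x$ of degree at most $d$, and eliminating their parameters gives $J_d$. The inequality holds because $yz-\Pi_d(yz)$ has conditional covariance $\pi_1(x)\pi_0(x)zz'$ given $x$. Finally, if $U_1,U_0$ are the two matrices in braces, then $J_1=U_1-U_1(U_1+U_0)^{-1}U_1=(U_1^{-1}+U_0^{-1})^{-1}$. ∎

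Let $\bar V$ and $V$ be the blocks of $\bar J^{-1}$ and $J_d^{-1}$ belonging to $\beta$. The canonical efficiencies $e_k$ are the eigenvalues of $\bar V^{-1/2}V\bar V^{-1/2}$. Since $\bar V=(M\Sigma_w)^{-1}$, formula (2.3) shows that in Model I they are the eigenvalues of

$$\Sigma_w^{1/2}\,(m_1\Sigma_1^{-1}+m_0\Sigma_0^{-1})\,\Sigma_w^{1/2}.\tag{2.4}$$

We will use some standard facts about log-concave densities [3]. Their marginals are log-concave. On the line, one with standard deviation $\sigma$ is bounded by $1/\sigma$. Each has an envelope $Ce^{-c|x|}$, and the constants are absolute in dimensions one and two when the mean is zero and the covariance is the identity. Also, any density on the line bounded by $b$ has variance at least $1/(12b^2)$.

Under (1.5) the boundary $\lambda(x)=0$ meets the interior of the support. Let $\Omega\equiv E\{zz'\mid\lambda(x)=0\}$. Classifying by $\lambda(x)+v'z$ in place of $\lambda(x)$ increases the error rate by

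$$(q/2)\,v'\Omega v+o(|v|^2),\tag{2.5}$$

where $q$ is $\pi_0$ times the density of $\lambda(x)$ at zero in population 0. Indeed, the increase is the integral of $\pi_0f_0|e^\lambda-1|$ over the region where the rules disagree. On the normal line through a boundary point, this region runs from $\lambda=0$ to $\lambda=-v'z(1+o(1))$, with $z$ evaluated at that point. The integrand is at most $|\lambda|f$, so the exponential envelope permits dominated convergence.

The ratio of the means of the limiting distributions of $n$ times the increase in error rate is therefore

$$\mathrm{Eff}\equiv\frac{\operatorname{tr}J_d^{-1}\Omega}{\operatorname{tr}\bar J^{-1}\Omega}.\tag{2.6}$$

In the normal model this is Efron's $\mathrm{Eff}_p$. The quantities Eff, $e_k$, $A$ and $\Delta$ are invariant under affine transformations of $x$.

## 3. BOUNDS VALID IN EVERY DIMENSION

In this section $c$ and $C$ denote positive absolute constants. The slicing theorem [9], in its form for densities (see [1]), states that every log-concave density $\phi$ on $\mathbb R^k$ satisfies

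$$c\le\|\phi\|_\infty^{2/k}\,(\det\Sigma_\phi)^{1/k}\le C .\tag{3.1}$$

We combine it with a comparison of entropy and maximum density, of the kind used by Bobkov and Madiman [2].

*Lemma 2:* Let $\phi,\psi$ be log-concave densities on $\mathbb R^p$ with $m\psi\le\phi$, where $0<m\le1$. The $k$th smallest eigenvalue of $\Sigma_\phi^{-1}\Sigma_\psi$ is at least $cm^{2/k}$. The $k$th largest is at most $C(1+k^{-1}\log(1/m))^2$.

*Proof:* Choose coordinates making $\Sigma_\phi=I$ and $\Sigma_\psi$ diagonal. Pass to the marginals on the $k$ coordinates with the smallest, or the largest, eigenvalues. The hypotheses are preserved. By (3.1) it is enough to prove, for densities on $\mathbb R^k$ and with $\ell=\log(1/m)$, that

$$m\le\|\phi\|_\infty/\|\psi\|_\infty\le e^{2k}(1+\ell/k)^k .\tag{3.2}$$

The left inequality is immediate. For the right one write $\phi=\|\phi\|_\infty e^{-U}$, with the origin at a mode. Convexity gives $U(sx)\le sU(x)$ for $0<s\le1$, so

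$$\int e^{-sU}\le s^{-k}/\|\phi\|_\infty .\tag{3.3}$$

In particular $E_\psi e^{U/2}\le m^{-1}E_\phi e^{U/2}\le2^k/m$, and Jensen's inequality gives $E_\psi U\le2(k+\ell)$. The Kullback–Leibler divergence of $\psi$ from the density proportional to $e^{-sU}$ is nonnegative. Hence

$$-\log\|\psi\|_\infty\le-\int\psi\log\psi\le sE_\psi U+\log\int e^{-sU}.$$

Taking $s=k/(k+\ell)$ and using (3.3) proves (3.2). ∎

*Theorem 1:* In Model I, the bounds (1.4) hold for all log-concave populations, all $\pi_1$, and $1\le k\le p$. The lower bound also holds in Model II.

For $\pi_1=\frac12$ and each $A\in(0,1)$, there are log-concave examples of Model I attaining the lower bound for any given $k\le p$, and the upper bound for any given $k<p$, up to absolute factors.

*Proof:* Apply Lemma 2 to (2.1). One of the $m_i$ is at least $A/2$. Keeping only its term in (2.4) gives $e_k\ge c(A/2)^{1+2/k}\ge(c/8)A^{1+2/k}$. Since $J_2\le J_1$, the efficiencies in Model II are at least as large.

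For the upper bound let $j=\lceil k/2\rceil$. By Weyl's inequality, the $k$th largest eigenvalue of (2.4) is at most the sum of the $j$th largest eigenvalues of its two terms. Thus

$$e_{p+1-k}\le C\sum_im_i\Big(1+\frac{\log(1/m_i)}j\Big)^2\le CA\Big(1+\frac{\log(1/A)}j\Big)^2\sum_i\pi_i\Big(1+\log\frac1{\pi_i}\Big)^2 .$$

The last sum is less than 3, which proves (1.4).

For the examples, let $x_1,\dots,x_l$ be independent under a reference distribution $Q$, with a common even log-concave density. Put $s=x_1+\cdots+x_l$, and form the two populations by tilting $Q$ by $e^{\pm ts}$. Any further coordinates are independent standard normal, and can be ignored. Then

$$A=\frac{E_Q\operatorname{sech}(ts)}{(E_Qe^{tx_1})^l},\tag{3.4}$$

and $w$ is $Q$ reweighted by $\operatorname{sech}(ts)$. If $\sigma_t^2$ is the variance of a tilted coordinate, (2.4) becomes $A\Sigma_w/\sigma_t^2$. By exchangeability, $\Sigma_w$ has the eigenvalue $E_ws^2/l$ once, and $E_w(x_1-x_2)^2/2$ with multiplicity $l-1$.

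Let $u$ be any partial sum of the coordinates. The factor $E_Q\{\operatorname{sech}(ts)\mid u\}$ is even and log-concave, hence nonincreasing in $|u|$. So $|u|$ is stochastically smaller under $w$ than under $Q$.

First take $l=k$, the density $\frac12e^{-|x|}$, and $0<t<1$. Then $E_ws^2\le2k$ and $E_wx_1^2\le2$, so $\Sigma_w\le4I$. Also $\sigma_t^2=2(1+t^2)/(1-t^2)^2$. Since $\operatorname{sech}(ts)\ge\prod_je^{-|x_j|}$, formula (3.4) gives

$$A\ge\{(1-t^2)/2\}^k .\tag{3.5}$$

Thus $k$ of the efficiencies are at most $2A(1-t^2)^2\le8A^{1+2/k}$.

Next take $l=k+1$, the uniform density on $[-1,1]$, and $t>0$. Given $u=x_1+x_2$, the mean square of $x_1-x_2$ is $(2-|u|)^2/3$ under both $Q$ and $w$. Therefore

$$E_w(x_1-x_2)^2/2\ge E_Q(x_1-x_2)^2/2=1/3 .$$

Also $\sigma_t^2=t^{-2}-\sinh^{-2}t\le\min(1,t^{-2})\le4/(1+t)^2$, while (3.4) gives $\log(1/A)\le2lt\le4kt$. Thus $k$ of the efficiencies are at least

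$$\frac A{12}\Big(1+\frac{\log(1/A)}{4k}\Big)^2 .$$

In both examples $A$ varies continuously from 1 to 0 over the range of $t$. ∎

Taking $k\ge\log(1/A)$ gives the following.

*Corollary:* In Model I, all but at most $2\log(1/A)$ canonical efficiencies lie between $cA$ and $CA$.

## 4. EFFICIENCY IN HIGH DIMENSION

In this section and the next we assume (1.5) and $p\ge2$, and constants may depend on $\varepsilon$ only. We standardize so that $Ex=0$ and $Exx'=I$, and write $\|B\|=(\operatorname{tr}B'B)^{1/2}$.

*Lemma 3:* The numbers $\pi_1,\pi_0,A$ are at least $c$. The matrices $\Sigma_1,\Sigma_0,\Sigma_w$ lie between $cI$ and $CI$, and

$$cI\le\bar J\le I/4,\qquad\Omega\le CI,\qquad\operatorname{tr}\Omega\ge cp .\tag{4.1}$$

*Proof:* Integrating $\pi_1f_1\ge\pi_0f_0$ over $\{\lambda>0\}$ gives $\pi_1\ge\varepsilon\pi_0$. Likewise $\pi_0\ge\varepsilon\pi_1$. The Bayes error rate is at least $\varepsilon$, so $M\ge\varepsilon/2$. Hence $w\le Cf_i$ and $f_i\le Cf$, which bounds all the means and covariances from above.

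Fix a unit vector $v$, and let $\sigma_1,\sigma_0,\sigma_w$ be the standard deviations of $v'x$. Its density under $w$ is at most $C/\sigma_i$, so $\sigma_i\le C\sigma_w$. Also $E_w(v'x-v'\mu_i)^2\le C\sigma_i^2$. This gives $\sigma_w\le C\sigma_i$ and $|v'\delta|\le C(\sigma_1+\sigma_0)$. Since

$$1=\pi_1\sigma_1^2+\pi_0\sigma_0^2+\pi_1\pi_0(v'\delta)^2,$$

all three standard deviations are at least $c$. The bounds on $\bar J$ follow from (2.2).

The conditional distribution of $x$ on the boundary is the same for both populations, so we compute $\Omega$ under $f_0$. Let $s=\lambda(x)/|\beta|$. By (1.5) and the monotone likelihood ratio, each sign of $s$ has probability at least $\varepsilon$. Chebyshev's inequality shows that $|E_0s|\le C$, and then that each of $[-C,0]$ and $[0,C]$ has probability at least $\varepsilon/2$, for a larger $C$. By unimodality, the density of $s$ at zero is at least $c$.

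If $v$ is a unit vector orthogonal to $\beta$, the pair $(s,u)=(s,v'x)$ has bounded mean and covariance between $cI$ and $CI$. Its density is therefore at most $Ce^{-c|u|}$. A bound of this form then holds for the conditional density of $u$ given $s=0$, whose second moment must lie between $c$ and $C$. The coordinate of $x$ along $\beta$ is constant on the boundary, and is bounded because $\mu_0$ and $E_0s$ are. This proves the statements about $\Omega$. ∎

Klartag's theorem [8] states that a log-concave distribution on $\mathbb R^p$ with covariance at most $I$ satisfies $\operatorname{Var}F\le C\log p\;E|\nabla F|^2$ for smooth $F$, with $C$ absolute. The mixture $f$ need not be log-concave, but it inherits the inequality.

*Lemma 4:* For every polynomial $F(x)$ and square integrable $u(y,x)$,

$$\operatorname{Var}F\le C\log p\;E|\nabla F|^2,\tag{4.2}$$

$$\|E\,uzz'-(Eu)I\|^2\le C\log p\;\operatorname{Var}u .\tag{4.3}$$

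*Proof:* Since $w\le Cf_i$, we have $(E_wF-E_iF)^2\le C\operatorname{Var}_iF$. Hence $E(F-E_wF)^2\le C\sum_i\pi_i\operatorname{Var}_iF$. Klartag's theorem, applied to each population, gives (4.2).

The second step follows Eldan's treatment of third moments [6]. Let $B=E\,uzz'-(Eu)I$. Then $\|B\|^2=\operatorname{Cov}(u,z'Bz)$, while (4.2) gives $\operatorname{Var}(z'Bz)\le C\log p\,\|B\|^2$. The Cauchy–Schwarz inequality gives (4.3). ∎

One further quantity is needed. In the standardized coordinates, let $K$ be the least number such that

$$\|B\|^2\le K\,E(x'Bx-a-b'x)^2\tag{4.4}$$

for all symmetric $B$ and all $a,b$. It is large only if the distribution of $x$ nearly satisfies a quadratic equation.

*Theorem 2:* For log-concave populations satisfying (1.5), with $p\ge2$, the following hold.

(a) In Model I,

$$\sum_k(e_k-A)^2\le C\log p,\qquad|\mathrm{Eff}-A|\le C\Big(\frac{\log p}p\Big)^{1/2}.$$

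(b) In Model II,

$$\sum_k(\mathrm{ARE}-e_k)_+^2\le C\log p,\qquad\mathrm{Eff}\ge\mathrm{ARE}-C\Big(\frac{\log p}p\Big)^{1/2}.$$

(c) In Model II,

$$\sum_k(e_k-\mathrm{ARE})^2\le C(1+K)\log^2p,\qquad|\mathrm{Eff}-\mathrm{ARE}|\le C\Big(\frac{(1+K)\log^2p}p\Big)^{1/2}.$$

*Proof:* Suppose that $J_d^{-1}=a\bar J^{-1}+W$ for a number $a$ and a symmetric matrix $W$. By (4.1), we have $\bar V\ge4I$, $\operatorname{tr}\bar J^{-1}\Omega\ge cp$ and $\|\Omega\|\le C\sqrt p$. Therefore

$$\sum_k(e_k-a)^2\le\|W\|^2,\qquad|\mathrm{Eff}-a|\le C\|W\|/\sqrt p .\tag{4.5}$$

If only $J_d^{-1}\ge a\bar J^{-1}+W$, monotonicity of eigenvalues and traces gives the corresponding one-sided statements. We will also use the fact that $\|B^{-1}-I/b\|\le C\|B-bI\|$ when $B\ge cI$ and $b\ge c$.

Taking $u=\pi_1(x)\pi_0(x)$ in (4.3) gives

$$\|\bar J^{-1}-I/M\|^2\le C\log p .\tag{4.6}$$

The two matrices in braces in (2.3) are at least $\bar J$. Taking $u=y$ and $u=1-y$ therefore gives $\|J_1^{-1}-I/(\pi_1\pi_0)\|^2\le C\log p$. With (4.5) and (4.6), this proves (a).

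For Model II, let $r=y-\Pi_1y$ be the residual from the linear regression of $y$ on $x$. Since $\operatorname{Cov}x=\Sigma+\pi_1\pi_0\delta\delta'$ and $\operatorname{Cov}(x,y)=\pi_1\pi_0\delta$,

$$R\equiv Er^2=\frac{\pi_1\pi_0}{1+\pi_1\pi_0\Delta^2}\ge M,\qquad\mathrm{ARE}=M/R .\tag{4.7}$$

The components of $yz-rz$ are polynomials in $x$ of degree at most two. Consequently

$$J_2=S-G,\qquad S\equiv E\,r^2zz',\qquad G\equiv E\,\Pi_2(rz)\Pi_2(rz)'\ge0 .\tag{4.8}$$

Log-concavity bounds $E(v'x)^4$ uniformly over unit vectors $v$. So $Er^4\le C$ and $cI\le\bar J\le J_2\le S\le CI$. By (4.3),

$$\|S-RI\|^2\le C\log p .\tag{4.9}$$

Now $J_2^{-1}\ge S^{-1}$, and (4.6) and (4.9) give $\|S^{-1}-\mathrm{ARE}\cdot\bar J^{-1}\|^2\le C\log p$. This proves (b).

Since $0\le G\le CI$, we have $\|G\|^2\le C\operatorname{tr}G$. Part (c) will therefore follow from (4.5)–(4.9) once we show

$$\operatorname{tr}G\le C(1+K)\log^2p .\tag{4.10}$$

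The components $z_0=1,z_1,\dots,z_p$ are an orthonormal basis for the affine functions. With $q_k=(\Pi_2-\Pi_1)(rz_k)$,

$$\operatorname{tr}G=\|E\,rzz'\|^2+Eq_0^2+\tau,\qquad\tau\equiv\sum_{k=1}^pEq_k^2 .$$

The first term is at most $C\log p$ by (4.3), and the second is at most $R$.

For $k\ge1$ write $q_k=x'B_kx-a_k-b_k'x$, with $B_k$ symmetric, and let $N^2=\sum_k\|B_k\|^2$. By (4.4), $N^2\le K\tau$. The function $a_k+b_k'x$ is $\Pi_1(x'B_kx)$, so (4.2) gives $\sum_k|b_k|^2\le CN^2\log p$. Since $r$ is orthogonal to affine functions,

$$\tau=\sum_kE\,rx_kq_k=E\,rP-\sum_kb_k'E\,rx_kx,\qquad P(x)\equiv\sum_kx_k\,x'B_kx .\tag{4.11}$$

The sum involving $b_k$ is at most $CN\log p$ in absolute value, by (4.3) and the Cauchy–Schwarz inequality.

The symmetrized coefficient array of the cubic $P$ has sum of squares at most $N^2$, so $E\|\nabla^2P\|^2\le36N^2$. Two applications of (4.2) give

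$$\operatorname{Var}(P-x'E\nabla P)\le C\log p\sum_j\operatorname{Var}(\partial_jP)\le CN^2\log^2p .$$

Using the orthogonality of $r$ again, $|E\,rP|\le CN\log p$. Thus (4.11) gives $\tau\le C(K\tau)^{1/2}\log p$, and (4.10) follows. ∎

Efron's formula is therefore exact in the limit whenever (1.5) holds and $K=o(p/\log^2p)$. The next lemma gives two sufficient conditions. The first is a quadratic case of a variance bound of Glazer and Mikulincer [4], and the second is a Cramér–Rao bound.

*Lemma 5:* If either population is an affine image of independent coordinates, then $K\le C$. If, for either population, $-\log f_i$ is twice continuously differentiable on $\mathbb R^p$ with Hessian at most $\kappa\Sigma_i^{-1}$, then $K\le C(1+\kappa)$.

*Proof:* By Lemma 3, it suffices to prove (4.4) under that population alone, standardized to mean zero and covariance $I$. Let $F=x'Bx-a-b'x$. For independent coordinates,

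$$\operatorname{Var}F=4\sum_{j<k}B_{jk}^2+\sum_j\operatorname{Var}(B_{jj}x_j^2-b_jx_j).$$

Each $x_j$ has density at most 1. A monic quadratic is smaller than $t^2$ in absolute value only on a set of length at most $4t$. So each term of the last sum is at least $cB_{jj}^2$.

In the second case let $U=-\log f_i$ and $s=x'B\nabla U-\operatorname{tr}B$. Integration by parts, justified by the exponential envelope, gives

$$E_isF=E_i(\nabla F)'Bx=2\|B\|^2,\qquad E_is^2=\|B\|^2+E_i\,x'B(\nabla^2U)Bx\le(1+\kappa)\|B\|^2 .$$

Hence $E_iF^2\ge4\|B\|^2/(1+\kappa)$. ∎

## 5. NORMAL DISCRIMINATION FOR NONNORMAL POPULATIONS

A statistician may use normal discrimination whatever $h$ is. Its coefficient vector converges to $\Sigma^{-1}\delta$. Unless this is a multiple of $\beta$, the estimated direction is inconsistent, and logistic regression is eventually better.

In the remaining case we compare angular errors, as in [5]. The angular efficiency of logistic regression is the ratio of the means of the limiting distributions of $n$ times the squared angle. Let $D\equiv\beta'\delta>0$ be the sum of the two Kullback–Leibler divergences between the populations. For normal populations $D=\Delta^2$.

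*Theorem 3:* Let the populations be log-concave and satisfy (1.5), with $p\ge2$ and $\Sigma^{-1}\delta$ proportional to $\beta$. The angular efficiency of logistic regression relative to normal discrimination is

$$(D/\Delta^2)^2\,\mathrm{ARE}\,\big\{1+O\big((\log p/p)^{1/2}\big)\big\}.\tag{5.1}$$

*Proof:* Normal discrimination gives the same direction as least squares regression of $y$ on $z$. In standardized coordinates, the least squares coefficients have asymptotic covariance $S/n$. Their slope part converges to $\pi_1\pi_0\delta$, which by hypothesis equals $\gamma\beta$ for some $\gamma$. Computing $\operatorname{Cov}(y,\Pi_1y)$ in two ways gives

$$\gamma\pi_1\pi_0D=\pi_1\pi_0-R=R\pi_1\pi_0\Delta^2,$$

so $\gamma=R\Delta^2/D$.

Let $\operatorname{tr}_\perp$ denote the trace over the $p-1$ slope directions orthogonal to $\beta$. The angular efficiency is $\gamma^{-2}\operatorname{tr}_\perp S/\operatorname{tr}_\perp\bar J^{-1}$. Standardizing by $\Sigma$ instead of the total covariance only stretches the $\beta$ axis, and does not change this ratio. By (4.9) and (4.6), the two traces are $(p-1)R$ and $(p-1)/M$, each with error $O((p\log p)^{1/2})$. The second is at least $4(p-1)$. Finally, $RM/\gamma^2=(D/\Delta^2)^2\mathrm{ARE}$. ∎

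If the populations differ only in $x_1$, and the other coordinates are independent standard normal, the error term in (5.1) vanishes. The following tabulation is for $x_1$ having density proportional to $e^{\pm tx_1}$ on $[-1,1]$, with $\pi_1=\frac12$. In this case $A=\arctan(\sinh t)/\sinh t$.

| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\Delta$ | 1.19 | 2.58 | 4.22 | 6.07 |
| Angular efficiency relative to Model I likelihood, $A$ | .737 | .359 | .147 | .056 |
| Relative to Model II likelihood, ARE | .998 | .955 | .802 | .574 |
| Relative to normal discrimination, (5.1) | .776 | .400 | .164 | .061 |

At $\Delta=2.58$, normal discrimination has a much larger advantage here than for normal populations, where Efron's value at $\Delta=2.5$ is .786. It can beat the Model II likelihood because it is not consistent at all neighboring parameter values.

The opposite also occurs. For the double exponential example of Section 3 with $k=1$, we have $D/\Delta^2=(1+t^2)/(1-t^2)$. By (3.5), the efficiency (5.1) is then at least $1/\{2(1-t^2)\}$, which is unbounded as $t\to1$.

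## 6. TWO LIMITATIONS

Log-concavity cannot simply be omitted. Let $\pi_1=\frac12$, and let $x_1$ be normal with mean $\pm\Delta/2$ and variance 1. Given $(y,x_1)$, let the other coordinates be independent normal with mean zero and variance $v(x_1)$, where $v$ is even, positive and bounded. This is of the form (1.1), with the same $A$, $\Delta$ and Bayes error rate as the normal model. By (2.2) and sign symmetry, $p-1$ of the canonical efficiencies equal

$$\frac{E\,v(x_1)\pi_1(x)\pi_0(x)}{\min_{a,b}E\,v(x_1)(y-a-bx_1)^2},\tag{6.1}$$

where $b$ is fixed at zero in Model I.

Choose $v$ so that the distribution of $x_1$, reweighted by $v$, concentrates at zero. Then (6.1) approaches 1. If instead it concentrates equally at $\pm t$ and $\pm2t$, with $t\to\infty$, the numerator divided by $Ev$ approaches zero. The denominator divided by $Ev$ does not, since no line passes through $(-2,0),(-1,0),(1,1),(2,1)$. By continuity, (6.1) takes every value in $(0,1)$.

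Nor can the power $p^{-1/2}$ in Theorem 2(a) be improved, although the corresponding error for normal populations is $O(1/p)$. Let the coordinates be independent exponentials, with rate $1-p^{-1/2}$ in population 1 and $1+p^{-1/2}$ in population 0. Put $s=\sum_jx_j$ and $u=(s-p)/\sqrt p$. Then $u$ is asymptotically normal with mean $\pm1$ and variance 1, its second moments are bounded, and $\lambda=\log(\pi_1/\pi_0)+2u+o(1)$. In particular, (1.5) holds for large $p$ with a fixed $\varepsilon$.

Under $w$, the vector $x/s$ is uniform on the simplex and independent of $s$. Thus $\Sigma_w$ has the eigenvalue $E_ws^2/\{p(p+1)\}$ on the space of contrasts. By (2.4), $p-1$ canonical efficiencies equal

$$A\big[1+2(E_wu+\pi_1-\pi_0)p^{-1/2}+O(1/p)\big].\tag{6.2}$$

By permutation symmetry and (4.1), Eff differs from (6.2) by $O(1/p)$. The mean $E_wu$ converges to the ratio $A_1/A_0$ of the integrals tabulated in [5] for $\Delta=2$. At $\pi_1=.9$ this ratio is about $-.253/.589$, so $\sqrt p\,(\mathrm{Eff}/A-1)$ has a nonzero limit, approximately .74.
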